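# Rank Dependence of Mangasarian C-functions on Symmetric Cones in Schatten Norms

Claude

*Autonomous unpublished manuscript*

Kong, Tunçel and Xiu showed that a strictly monotone Löwner operator vanishing at the origin generates a Mangasarian C-function on every symmetric cone. We study how far this theorem can be made quantitative. Consider continuously differentiable generators with derivative at least $m>0$, on cones of rank $r$. For $1\le p<2$, we prove that the worst constant in the Schatten $p$-norm error bound is $(1+o(1))\,r^{1/p-1/2}/(4m)$. For every $p\ne2$, the worst norm of the inverse Newton matrix of the projection problem is $(1+o(1))\,r^{|1/p-1/2|}/(4m)$. On explicit ranges of $p$, polynomial growth already occurs for one fixed smooth bi-Lipschitz generator. In the positive direction, we extend the C-function property to all unital JB-algebras, for continuous nondecreasing generators vanishing only at zero. If the absolute value of such a generator lies between two positive multiples of $|t|$, we obtain a rank-free Hölder error bound in the spectral norm on bounded sets.

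*Key words:* Löwner operator, Euclidean Jordan algebra, C-function, Error bound, Schatten norm

*MSC subject classification:* Primary: 90C33; secondary: 47A55, 17C65

## 1. Introduction.

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ with symmetric cone $K$. A function $\theta:\mathbb R\to\mathbb R$ with $\theta(0)=0$ acts on the eigenvalues of the elements of $\mathcal J$, and so defines a Löwner operator $\Theta$. We call $\theta$ the *generator* of the Mangasarian function

$$\Phi_\theta(x,y):=\Theta(|x-y|)-\Theta(x)-\Theta(y).$$

In 1976, Mangasarian [14] proved that in the scalar case, for strictly increasing $\theta$, the zeros of $\Phi_\theta$ are the complementary pairs. In other words, they are the zeros of the natural residual

$$R(x,y):=x-(x-y)_+ .$$

Tseng [19] asked for a semidefinite version. In 2007, Kong, Tunçel and Xiu [13] showed that $\Theta$ inherits strict and strong monotonicity from a locally Lipschitz $\theta$, and deduced Mangasarian's theorem on every symmetric cone.

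An algorithm needs more than equality of zero sets: a small $\Phi_\theta$ should force a small $R$. Comparisons of this kind were studied by Tseng [18] on the orthant, and by Bi, Pan and Chen [3] for the Fischer–Burmeister function on symmetric cones. If $\theta'\ge m>0$, then strong monotonicity gives $\|R\|_2\le\|\Phi_\theta\|_2/(2m)$ in every rank. On the orthant, the same inequality holds in every $p$-norm.

Operator theory gives reason to expect a rank-free version in the Schatten $p$-norms. In 2011, Potapov and Sukochev [16] proved that Lipschitz functions give Lipschitz Löwner operators for $1<p<\infty$, with constants independent of the rank. Caspers, Montgomery-Smith, Potapov and Sukochev [5] found the optimal order in $p$. Thus the inverse of *one* strongly monotone Löwner operator has a rank-free Lipschitz constant for $1<p<\infty$, and loses at most a logarithm of the rank at $p=1,\infty$.

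We show that Mangasarian's equation, which involves *two* such operators, behaves differently. Let $E_p$ be the best constant in $\|R\|_p\le E_p\|\Phi_\theta\|_p$. Let $N_p$ be the worst $p$-norm of the inverse Newton matrix when $\Phi_\theta$ is applied to the problem of projecting onto $K$. We prove the following.

- Over continuously differentiable generators with $\theta'\ge m$, the worst value of $N_p$ is $(1+o(1))\,r^{|1/p-1/2|}/(4m)$ for every $p\ne2$. The same holds for $E_p$ when $p<2$ (Theorem 9). The upper bound uses only strong monotonicity, so the Löwner structure does not improve even the leading constant.
- Given $0<m<L$, put $\kappa:=(\sqrt L-\sqrt m)/(\sqrt L+\sqrt m)$. There is one smooth generator with $m\le\theta'\le L$ for which $E_p$ grows polynomially whenever $p<1+\kappa^2$, and $N_p$ grows polynomially whenever $p\notin[1+\kappa,1+1/\kappa]$ (Theorem 11). Both constants are rank-free when $|1/p-1/2|$ is at most a universal multiple of $\sqrt{m/L}$ (Theorem 6).
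- For continuous nondecreasing generators vanishing only at zero, the C-function property holds in every unital JB-algebra. If also $m|t|\le|\theta(t)|\le L|t|$, a rank-free error bound with exponent $1/2$ holds in the spectral norm on bounded sets (Theorem 13).

We do not determine the worst order of $E_p$ for $p>2$. Proposition 14 gives partial lower bounds in that range.

Our examples adapt the staircase construction found in Burkholder's extremal martingales [4] and in the laminates of Faraco [8] and of Astala, Faraco and Székelyhidi [1]. The interval $[1+\kappa,1+1/\kappa]$ is the critical interval for planar elliptic equations in [1]. Colombo and Tione [6] and Johansson [12] used staircases for nonlinear monotone equations. Widely separated nodes in Löwner matrices were used by Davies [7], and our perturbation argument near $p=2$ follows the idea of Meyers [15]. The new step in the lower bounds is to realize staircases inside Mangasarian's equation with a single generator.

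Section 2 collects the background. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats the spectral norm and infinite rank.

Throughout, $p\in[1,\infty]$, $p'$ is the conjugate exponent, and $\delta_p:=|1/p-1/2|$. We write $\mathbb S^r$ for the real symmetric matrices of order $r$, $\odot$ for the entrywise product, and $\mathbf 1$ for the all-ones vector. The Löwner operators of $f,g,h$ are $F,G,H$. For $0<m<L$ we set

$$s:=\sqrt{m/L},\qquad \mu:=\sqrt{mL},\qquad\text{so that}\quad \kappa=\frac{1-s}{1+s}.$$

## 2. Preliminaries.

We follow [9] for Euclidean Jordan algebras and use the trace inner product. The Schatten norm $\|x\|_p$ is the $\ell_p$-norm of the eigenvalues of $x$. Its dual norm is $\|\cdot\|_{p'}$ [10].

If $g$ is continuously differentiable, then so is $G$, and $\nabla G(x)$ is a symmetric operator [17]. At a diagonal matrix we have [2]

$$\nabla G(\operatorname{Diag}\tau)\,d=g^{[1]}(\tau)\odot d .$$

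Here the *Löwner matrix* $g^{[1]}(\tau)$ has entries $(g(\tau_i)-g(\tau_j))/(\tau_i-\tau_j)$, read as $g'(\tau_i)$ when $\tau_i=\tau_j$.

Unital JB-algebras [11] include the Euclidean Jordan algebras, with the norm $\|\cdot\|_\infty$, and the self-adjoint parts of unital $C^*$-algebras. Questions about two elements reduce to questions about operators.

**Lemma 1** *Let $\mathcal A$ be the closed subalgebra of a unital JB-algebra generated by two elements and the identity.*

*(a) $\mathcal A$ is isometrically isomorphic to a unital Jordan algebra of bounded self-adjoint operators on a Hilbert space.*

*(b) If the ambient algebra is Euclidean, there are finitely many unital homomorphisms $\varphi_i$ from $\mathcal A$ into Hermitian matrix algebras, and weights $\omega_i>0$, such that*

$$\|u\|_p^p=\sum_i\omega_i\|\varphi_i(u)\|_p^p\qquad(u\in\mathcal A,\ p<\infty).$$

**Proof.** Part (a) is the Shirshov–Cohn theorem for JB-algebras [11, Theorem 7.2.5].

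Part (b): By Part (a), no simple summand of $\mathcal A$ is exceptional. By the classification in [9], each summand embeds unitally in a Hermitian matrix algebra. On a simple summand, the matrix trace and the ambient trace are both positive multiples of the summand's own trace. Apply this to $|u|^p$. □

Unital homomorphisms commute with Löwner operators, so Lemma 1 lets us transfer the following result.

**Theorem 2** *(Potapov and Sukochev [16]) For $1<p<\infty$ there is a least constant $C_p<\infty$ such that*

$$\|F(x)-F(y)\|_p\le C_p\|x-y\|_p \tag{1}$$

*for every $1$-Lipschitz $f:\mathbb R\to\mathbb R$ and all Hermitian matrices $x,y$ of any order.*

**Lemma 3** *Inequality (1) holds in every Euclidean Jordan algebra. There is a universal $C>0$ such that $C_p\le\exp(C\delta_p)$ whenever $\delta_p\le1/4$.*

**Proof.** The first claim follows from Lemma 1(b). For the second, we may assume by uniform approximation that $f$ is smooth. In an eigenbasis of $x$, the derivative of $F$ multiplies entries by numbers in $[-1,1]$. On the space of all complex matrices it therefore has norm at most $1$ for $p=2$. Splitting into Hermitian and skew-Hermitian parts shows that it has norm at most $2C_p$ for $p=4/3$ and $p=4$. Riesz–Thorin interpolation and integration along a segment give the claim with $C=4\ln(2\max\{C_{4/3},C_4\})$. □

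Let $\mathcal G(m)$ be the set of continuously differentiable $\theta$ with $\theta(0)=0$ and $\theta'\ge m$. Let $\mathcal G(m,L)$ be the subset with $\theta'\le L$.

**Definition 4** *The error bound constant $E_p(\theta,\mathcal J)$ is the least $E\in[0,\infty]$ such that $\|R(x,y)\|_p\le E\|\Phi_\theta(x,y)\|_p$ on $\mathcal J\times\mathcal J$. For $\theta\in\mathcal G(m)$, the Newton constant is*

$$N_p(\theta,\mathcal J):=\sup_{x,y\in\mathcal J}\big\|(\nabla\Theta(x)+\nabla\Theta(y))^{-1}\big\|_{p\to p}.$$

The projection of $z$ onto $K$ is the point $x$ for which $(x,x-z)$ is complementary. The Jacobian of $x\mapsto\Phi_\theta(x,x-z)$ is $-\nabla\Theta(x)-\nabla\Theta(x-z)$, which explains the second name. Padding with zeros shows that both constants on $\mathbb S^r$ are nondecreasing in $r$.

Put $a:=(x-y)_+$, $b:=(y-x)_+$ and $w:=R(x,y)$. Then $x=a+w$, $y=b+w$ and $\Theta(|x-y|)=\Theta(a)+\Theta(b)$. Hence

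$$-\Phi_\theta(x,y)=\Psi(w):=\Theta(a+w)-\Theta(a)+\Theta(b+w)-\Theta(b). \tag{2}$$

**Lemma 5** *If $\theta\in\mathcal G(m)$, then $\nabla\Theta(x)+\nabla\Theta(y)\succeq2mI$ and $E_p\le N_p=N_{p'}$.*

**Proof.** By [13, Theorem 9(c)], $\Theta$ is strongly monotone with modulus $m$. This gives the first claim. Symmetry of the Jacobians gives $N_p=N_{p'}$.

For fixed $a,b$, the map $\Psi$ is continuously differentiable and strongly monotone, so it is a diffeomorphism of $\mathcal J$. Its inverse fixes $0$ and has Jacobian of $p$-norm at most $N_p$ everywhere. Thus $\|w\|_p\le N_p\|\Psi(w)\|_p$. □

## 3. Upper Bounds.

The first bound below uses only strong monotonicity. The other two also use a Lipschitz constant.

**Theorem 6** *Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$.*

*(a) If $\theta\in\mathcal G(m)$, then $N_p\le(r^{\delta_p}+5r^{\delta_p/2})/(4m)$.*

*(b) If $\theta\in\mathcal G(m,L)$, $1<p<\infty$ and $\kappa C_p<1$, then*

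$$N_p\le\frac{1+\kappa C_p}{2\mu(1-\kappa C_p)}.$$

*(c) There is a universal $c_0>0$ such that every $\theta\in\mathcal G(m,L)$ satisfies*

$$N_p\le\frac{3}{2m}\,r^{\max\{0,\ \delta_p-c_0s\}}.$$

**Proof.** Write $T_1:=\nabla\Theta(x)$, $T_2:=\nabla\Theta(y)$ and $T:=T_1+T_2$.

Part (a): By Lemma 5 we may assume $p\le2$. Put $\delta:=\delta_p$ and let $\|d\|_2=1$. Then

$$2m\le\langle d,Td\rangle\le\|d\|_{p'}\|Td\|_p .$$

Split $d=d_1+d_2$ along its spectral decomposition, where $d_1$ keeps the $k:=\lceil\sqrt r\rceil$ eigenvalues of largest absolute value. Then $\|d_2\|_\infty\le k^{-1/2}$, and so

$$\|d\|_p\le k^\delta+r^\delta\|d_2\|_2,\qquad \|d\|_{p'}\le\min\{1,\ \|d_1\|_2+k^{-\delta}\}.$$

Since $\|d_1\|_2\|d_2\|_2\le1/2$ and $\sqrt r\le k\le2\sqrt r$, we get

$$\|d\|_p\|d\|_{p'}\le k^\delta+\tfrac12r^\delta+r^\delta k^{-\delta}\le\tfrac12\big(r^\delta+5r^{\delta/2}\big).$$

The first and last displays give the stated bound on $\|d\|_p/\|Td\|_p$.

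Part (b): Define $f$ by $f(\theta(t)+\mu t)=\theta(t)-\mu t$. Its derivative is $(\theta'-\mu)/(\theta'+\mu)\in[-\kappa,\kappa]$. Set

$$\gamma:=\kappa C_p,\qquad u_i:=T_id+\mu d,\qquad v_i:=T_id-\mu d .$$

Apply Lemma 3 to $\Theta(x+td)+\mu(x+td)$ and $\Theta(x)+\mu x$, divide by $t$, and let $t\downarrow0$. This gives $\|v_1\|_p\le\gamma\|u_1\|_p$. Likewise $\|v_2\|_p\le\gamma\|u_2\|_p$.

Now $Td=u_1+v_2=u_2+v_1$ and $4\mu d=u_1-v_1+u_2-v_2$. Therefore

$$(1-\gamma)(\|u_1\|_p+\|u_2\|_p)\le2\|Td\|_p,\qquad 4\mu\|d\|_p\le(1+\gamma)(\|u_1\|_p+\|u_2\|_p),$$

which proves the claim.

Part (c): Take $c_0:=\min\{1/4,1/C\}$. Suppose first that $\delta_p\le c_0s$. Since $\kappa\le e^{-2s}$, Lemma 3 gives $\kappa C_p\le e^{-s}$. By Part (b),

$$N_p\le\frac{\coth(s/2)}{2\mu}\le\frac{3}{2\mu s}=\frac3{2m}.$$

Otherwise choose $p_0$ between $p$ and $2$ with $\delta_{p_0}=c_0s$. Comparing the two norms gives $N_p\le r^{\delta_p-c_0s}N_{p_0}$. □

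## 4. Lower Bounds.

We first find a family of matrices that can be approximated by Löwner matrices. Let $n\ge2$ and $k\ge1$. Index the rows and columns of matrices of order $n^k$ by $\{1,\dots,n\}^k$. The *level* $\ell(i,i')$ is the last position at which $i$ and $i'$ differ, with $\ell(i,i):=0$. For $\sigma=(\sigma_0,\dots,\sigma_k)$, define

$$M^\sigma_{ii'}:=\sigma_{\ell(i,i')}.$$

**Lemma 7** *Let $\sigma\in(m,L)^{k+1}$. Then $M^\sigma$ is a limit of Löwner matrices $g^{[1]}(\tau)$, where $g$ is smooth, $m\le g'\le L$, and $g'=m$ outside a compact interval.*

**Proof.** For a large integer $B$, set

$$\tau_i:=\sum_{j=1}^k i_jB^j,\qquad \gamma_i:=\sum_{j=1}^k\sigma_ji_jB^j .$$

For $i\ne i'$, the slope $(\gamma_i-\gamma_{i'})/(\tau_i-\tau_{i'})$ tends to $\sigma_{\ell(i,i')}$ as $B\to\infty$. So all these slopes eventually lie in $(m,L)$.

We can then choose a smooth $g'$ with values in $[m,L]$ that equals $\sigma_0$ at the nodes, equals $m$ outside a compact interval, and has the prescribed slope as its mean between any two consecutive nodes. A suitable primitive satisfies $g(\tau_i)=\gamma_i$ for all $i$. □

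Next we put all these functions into one generator. Let

$$h(t):=\begin{cases}mt&\text{if } t\ge0,\\ Lt&\text{if } t<0.\end{cases}$$

**Lemma 8** *For $0<m<L$ there is a smooth $\theta_*\in\mathcal G(m,L)$ with the following properties. Let $M=M^\sigma$ with $\sigma\in[m,L]^{k+1}$, and let $w\in\mathbb S^{n^k}$. Then, for all $n$, $k$ and $p$:*

*(a) $\|w\|_p\le E_p(\theta_*,\mathbb S^{n^k})\,\|M\odot w+H(w)\|_p$.*

*(b) $\|w\|_p\le N_p(\theta_*,\mathbb S^{n^k})\,\|M\odot w+U(M\odot(U^TwU))U^T\|_p$ for every orthogonal $U$.*

**Proof.** For each $n,k$ and each rational $\sigma\in(m,L)^{k+1}$, take an approximating sequence of pairs $(g,\tau)$ from Lemma 7. Attach to each pair a compact interval that contains the nodes in its interior and outside which $g'=m$. List this countable family so that each member occurs infinitely often. Let $g_\nu$ and $A_\nu$ be the $\nu$th function and interval.

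Choose $b_\nu$ inductively so that $A_\nu^*:=b_\nu+\nu A_\nu$ lies to the right of the previous intervals and of the number $\nu(|A_1^*|+\dots+|A_\nu^*|)$. Define $\theta_*(0):=0$ and

$$\theta_*'(t):=\begin{cases}g_\nu'((t-b_\nu)/\nu)&\text{if } t\in A_\nu^*,\\ m&\text{for all other } t\ge0,\\ L&\text{if } t\le-1,\end{cases}$$

with a smooth monotone transition on $[-1,0]$. Then $\theta_*$ is smooth and belongs to $\mathcal G(m,L)$. The union of the $A_\nu^*$ has density zero in $[0,\infty)$. Hence

$$\theta_*(\lambda t)/\lambda\to h(t)\qquad(\lambda\to\infty)\quad\text{for every } t. \tag{3}$$

Fix a listed pair $(g,\tau)$ and put $D:=\operatorname{Diag}\tau$. Let $\nu$ run through the indices at which this pair occurs. The matrix $z_\nu:=b_\nu I+\nu D$ is positive definite.

Part (a): Take $\varepsilon>0$ so small that the spectrum of $D+\varepsilon w$ lies in the attached interval. Put $y:=\nu\varepsilon w$ and $x:=z_\nu+y$. Then $R(x,y)=y$ and

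$$-\frac{\Phi_{\theta_*}(x,y)}{\nu\varepsilon}=\frac{G(D+\varepsilon w)-G(D)}{\varepsilon}+\frac{\Theta_*(\nu\varepsilon w)}{\nu\varepsilon}.$$

Let $\nu\to\infty$ and then $\varepsilon\downarrow0$. By (3), the right side tends to $g^{[1]}(\tau)\odot w+H(w)$. This proves (a) with $g^{[1]}(\tau)$ in place of $M$.

Part (b): Taking $x=z_\nu$ and $y=Uz_\nu U^T$ in Definition 4 proves (b) with $g^{[1]}(\tau)$ in place of $M$.

The constants are finite by Lemma 5 and Theorem 6. Both inequalities therefore pass to limits of the listed Löwner matrices, and these limits include every $M^\sigma$ with $\sigma\in[m,L]^{k+1}$. □

We now describe the test matrices. Let $\Pi$ be an orthogonal projection of order $n$ whose diagonal entries all equal $q\in(0,1)$. Define

$$P_j:=\Pi^{\otimes j}\otimes I^{\otimes(k-j)},\qquad Q_j:=P_{j-1}-P_j,\qquad D_j:=q^{-1}P_j-P_{j-1}.$$

The projections $P_0=I,P_1,\dots,P_k$ are nested, and $P_j$ has rank $q^jn^k$. The matrix $D_j$ equals $(1-q)/q$ on the range of $P_j$, equals $-1$ on the range of $Q_j$, and vanishes on the range of $I-P_{j-1}$. Moreover,

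$$D_j=\Pi^{\otimes(j-1)}\otimes(q^{-1}\Pi-I)\otimes I^{\otimes(k-j)},$$

and the middle factor has zero diagonal. All nonzero entries of $D_j$ thus have level $j$, so

$$M^\sigma\odot I=\sigma_0I,\qquad M^\sigma\odot D_j=\sigma_jD_j. \tag{4}$$

Two levels are enough to match Theorem 6(a).

**Theorem 9** *Let $m>0$ and $r\ge4$. For every $p\in[1,\infty]$,*

$$\frac{\lfloor\sqrt r\rfloor^{2\delta_p}}{4m}\ \le\ \sup_{\theta\in\mathcal G(m)}N_p(\theta,\mathbb S^r)\ \le\ \frac{r^{\delta_p}+5r^{\delta_p/2}}{4m}.$$

*For $1\le p\le2$, the same inequalities hold with $E_p$ in place of $N_p$. The lower bounds remain valid if only smooth Lipschitz generators are allowed.*

**Proof.** By Lemma 5 and Theorem 6(a), it suffices to bound $E_p$ from below for $p\le2$. Take $n=\lfloor\sqrt r\rfloor$, $k=2$, $\Pi=\mathbf 1\mathbf 1^T/n$ and $\sigma=(m,L,m)$. With $\eta:=m/L$, put

$$w:=I+2\eta D_1+\big(1+4\eta(n-1)\big)D_2 .$$

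By (4), $M^\sigma\odot w=m\big(I+2D_1+(1+4\eta(n-1))D_2\big)$. Let $L\to\infty$ with $m$ and $n$ fixed. The eigenvalues are as follows.

| Range of | Dimension | $w$ | $\lim M^\sigma\odot w/m$ | $\lim H(w)/m$ |
|---|---|---|---|---|
| $Q_1$ | $n^2-n$ | $1-2\eta$ | $-1$ | $1$ |
| $Q_2$ | $n-1$ | $-2\eta(n-1)$ | $2(n-1)$ | $-2(n-1)$ |
| $P_2$ | $1$ | $n+O(\eta)$ | $3n-2$ | $n$ |

Thus $M^\sigma\odot w+H(w)$ tends to the rank-one matrix $m(4n-2)P_2$, while $\|w\|_p^p\to n^2-n+n^p\ge n^2$. Lemma 8(a) gives

$$\liminf_{L\to\infty}E_p(\theta_*,\mathbb S^{n^2})\ge\frac{n^{2/p}}{m(4n-2)}\ge\frac{n^{2\delta_p}}{4m}.$$

Since $n^2\le r$, the proof is complete. □

The generator in Theorem 9 depends on the rank. To keep it fixed, we use many levels.

**Lemma 10** *Let $k$ be even, let $0<\beta<1$, and let $\rho>1$ be the positive root of*

$$q\rho^2=1+(1-q)\beta\rho. \tag{5}$$

*There are $w\in\mathbb S^{n^k}$ and $\sigma\in[m,L]^{k+1}$ such that $w$ and $\zeta:=M^\sigma\odot w$ act as scalars on the ranges of $Q_1,\dots,Q_k,P_k$. On the range of $Q_j$,*

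$$(w,\zeta)=\rho^{j-1}\begin{cases}\big(1-s\beta,\ \mu(s-\beta)\big)&\text{if } j\text{ is odd},\\ \big(s-\beta,\ \mu(1-s\beta)\big)&\text{if } j\text{ is even}.\end{cases}$$

*On the range of $P_k$, we have $0<w\le2\rho^k$ and $0<\zeta\le Lw$.*

**Proof.** Put $X_{-1}:=\rho^{-1}I$, $X_0:=I$ and

$$X_j:=X_{j-2}+(\rho^{j-2}+\beta\rho^{j-1})D_j\qquad(1\le j\le k).$$

By induction and (5), $X_j$ equals $\rho^{j-2}(1+(1-q)\beta\rho)/q=\rho^j$ on the range of $P_j$. Consequently, on the range of $Q_j$ we have $X_{j-1}=\rho^{j-1}$ and $X_j=-\beta\rho^{j-1}$. The matrices $D_i$ with $i>j$ vanish there.

Let $u:=X_k$ and $v:=X_{k-1}$. On the range of $Q_j$, the pair $(u,v)$ equals $\rho^{j-1}(1,-\beta)$ for odd $j$ and $\rho^{j-1}(-\beta,1)$ for even $j$. On the range of $P_k$ it equals $(\rho^k,\rho^{k-1})$.

Set $w:=u+sv$. Take $\sigma_j:=L$ for odd $j$, $\sigma_j:=m$ for even $j\ge2$, and

$$\sigma_0:=\frac{m+Ls/\rho}{1+s/\rho}.$$

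Apart from multiples of $I$, the matrix $u$ involves only even levels and $v$ only odd levels. So (4) gives $\zeta=mu+Lsv=\mu(su+v)$, and all claims follow. □

**Theorem 11** *Let $0<m<L$, and let $\theta_*\in\mathcal G(m,L)$ be the smooth generator of Lemma 8.*

*(a) If $1\le p<1+\kappa^2$, there is $\varepsilon>0$ such that $E_p(\theta_*,\mathbb S^r)\ge r^\varepsilon$ for all large $r$.*

*(b) If $p\notin[1+\kappa,1+1/\kappa]$, there is $\varepsilon>0$ such that $N_p(\theta_*,\mathbb S^r)\ge r^\varepsilon$ for all large $r$.*

*(c) There is $c_1=c_1(m,L)>0$ such that $N_p(\theta_*,\mathbb S^r)\ge c_1r^{\delta_p-3s/2}$ for all $p$ and $r$. The same holds for $E_p$ when $p\le2$.*

**Proof.** Let $p\le2$. For the matrices of Lemma 10, restriction to the range of $Q_1$ gives $\|w\|_p\ge(1-s)(1-q)n^{k/p}$. Put

$$\Gamma_k:=\frac{(1-s)(1-q)}{4L}\,\big(q^{1/p}\rho\big)^{-k}.$$

Part (a): Choose $\beta=2s/(1+s^2)$, so that $s-\beta=-s(1-s\beta)$. On the range of $Q_j$ with $j$ odd, we have $w>0$ and $\zeta=-mw$. With $j$ even, we have $w<0$ and $\zeta=-Lw$. Hence $\zeta+H(w)$ is a multiple of $P_k$, with coefficient between $0$ and $4L\rho^k$. Lemma 8(a) yields

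$$E_p(\theta_*,\mathbb S^{n^k})\ge\Gamma_k. \tag{6}$$

Take $\Pi=I-\mathbf 1\mathbf 1^T/n$, so that $q=1-1/n$. By (5),

$$q^{1/p}\rho=1+\Big(\frac{1+\beta}2-\frac1p\Big)\frac1n+O(n^{-2}). \tag{7}$$

If $p<2/(1+\beta)=1+\kappa^2$, we can fix $n$ with $q^{1/p}\rho<1$. Then $\Gamma_k$ grows as a positive power of $n^k$. Monotonicity in the rank gives the claim.

Part (b): Choose $\beta=s$. Then $\zeta Q_j=0$ for odd $j$ and $wQ_j=0$ for even $j$. Let $\Delta:=\operatorname{Diag}(1,-1,0,\dots,0)$ have order $n$, and let $S$ be the permutation matrix exchanging the first two coordinates. Set

$$Q:=\sum_{j\text{ even}}Q_j,\qquad \tilde w:=w\otimes\Delta,\qquad U:=Q\otimes S+(I-Q)\otimes I .$$

The matrix $U$ is symmetric and orthogonal, and $U\tilde wU=\tilde w$.

Append $\sigma_{k+1}:=m$ to $\sigma$ and call the resulting matrix $\tilde M$. Then $\tilde M\odot\tilde w=\zeta\otimes\Delta$. Since $S\Delta S=-\Delta$,

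$$\zeta\otimes\Delta+U(\zeta\otimes\Delta)U=2\zeta(I-Q)\otimes\Delta=2\zeta P_k\otimes\Delta .$$

Lemma 8(b) gives $N_p(\theta_*,\mathbb S^{n^{k+1}})\ge\Gamma_k$. As in Part (a), (7) yields polynomial growth for $p<2/(1+s)=1+\kappa$. The range $p>1+1/\kappa$ follows from $N_p=N_{p'}$.

Part (c): Use (6) with $n=2$ and $q=1/2$. Here $\rho^2=2+\beta\rho$, so $\rho<2$ and $\rho^2\le2(1+2s)$. Thus $\log_2\rho\le\frac12+\frac32s$, and

$$\big(q^{1/p}\rho\big)^{-k}\ge(2^k)^{\delta_p-3s/2}.$$

This proves the bound on $E_p$ for $r=4,16,64,\dots$. The other ranks follow from monotonicity and from $E_p\ge1/(2L)$, which is seen by taking $x=y=I$. Lemma 5 gives the bound on $N_p$ for all $p$. □

Two comments on Theorem 11 follow.

(i) By Theorems 6(c) and 11(c), the worst growth exponent of $N_p$ over $\mathcal G(m,L)$ lies between $\max\{0,\delta_p-3s/2\}$ and $\max\{0,\delta_p-c_0s\}$. For large $L/m$, the rank-free window around $p=2$ therefore has width of order exactly $\sqrt{m/L}$. Only $p=2$ gives a rank-free Newton constant for every smooth increasing bi-Lipschitz generator.

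(ii) The lower bounds on $E_p$ hold locally if smoothness is dropped. In Lemma 8, replace the dilation factors $\nu$ by numbers decreasing to zero so fast that the intervals $A_\nu^*$ fit disjointly in $(1,2)$ and converge to $1$. Put $\theta=h$ on $(-\infty,1]$. All difference quotients of $\theta$ lie in $[m,L]$. The proof of Lemma 8(a) applies as before, now with $\Theta(y)=H(y)$ for small $y$. It uses only pairs $(x,y)$ arbitrarily close to the strictly complementary pair $(I,0)$.

## 5. Application: The Spectral Norm and Infinite Rank.

The proof of the C-function property in [13] uses the trace inner product, which a general JB-algebra lacks. We replace it by an estimate on short spectral intervals. Summing over such intervals is a classical device, familiar from Fuglede's proof of his commutativity theorem.

**Lemma 12** *Let $\theta$ be continuous and nondecreasing, with $\theta(0)=0$. Let $x,y$ be bounded self-adjoint operators. Let $\xi$ be a unit vector in the spectral subspace of $z:=x-y$ for an interval $[t_0,t_1]\subset[0,\infty)$. Put*

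$$\alpha:=t_1-t_0,\qquad \beta:=\theta(t_1)-\theta(t_0)+\|\Phi_\theta(x,y)\xi\|.$$

*Then $R(x,y)\xi=y\xi$ and*

$$\langle y\xi,\Theta(y)\xi\rangle\le\beta\|y\xi\|+\alpha\|\Theta(y)\xi\|+\alpha\beta. \tag{8}$$

**Proof.** The first claim follows from $z_+\xi=z\xi$. Next,

$$(x-t_0I)\xi=y\xi+\xi_1,\qquad(\Theta(x)-\theta(t_0)I)\xi=-\Theta(y)\xi+\xi_2,$$

where

$$\xi_1:=(z-t_0I)\xi,\qquad \xi_2:=\big(\Theta(|z|)-\theta(t_0)I-\Phi_\theta(x,y)\big)\xi .$$

We have $\|\xi_1\|\le\alpha$ and $\|\xi_2\|\le\beta$. The two left sides have nonnegative inner product, because $(t-t_0)(\theta(t)-\theta(t_0))\ge0$ for all $t$. Expanding this inner product gives (8). □

Both $R$ and $\Phi_\theta$ are symmetric in $x$ and $y$. Exchanging $x$ and $y$ therefore handles intervals in $(-\infty,0]$. We will also use the following fact: for mutually orthogonal projections $S_i$ and any bounded operator $A$,

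$$\Big\|A\sum_iS_i\Big\|^2=\Big\|\sum_iAS_iA^*\Big\|\le\sum_i\|AS_i\|^2. \tag{9}$$

**Theorem 13** *Let $\theta$ be continuous and nondecreasing, with $\theta(t)=0$ if and only if $t=0$.*

*(a) In every unital JB-algebra, $\Phi_\theta(x,y)=0$ if and only if $x\succeq0$, $y\succeq0$ and $x\circ y=0$.*

*(b) If $|\theta(t)|\ge m|t|$ for all $t$, then $E_2(\theta,\mathcal J)\le1/m$ for every Euclidean Jordan algebra $\mathcal J$.*

*(c) If $m|t|\le|\theta(t)|\le L|t|$ for all $t$, then in every unital JB-algebra*

$$\|R(x,y)\|_\infty\le\frac5m\sqrt{\varepsilon\big(\varepsilon+L\|x-y\|_\infty\big)},\qquad\text{where }\varepsilon:=\|\Phi_\theta(x,y)\|_\infty .$$

**Proof.** By Lemma 1, we may take $x,y$ to be self-adjoint operators, and Hermitian matrices in Part (b). Write $z:=x-y$ and $R:=R(x,y)$.

Part (a): "$\Leftarrow$" From $xy=-yx$ we see that $y$ commutes with $x^2$, and hence with $x$. So $xy=0$, $x=z_+$ and $R=0$. Now apply (2).

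"$\Rightarrow$" Divide $[0,\|z\|]$ into $N$ disjoint intervals, on each of which $t+\theta(t)$ increases by at most $\eta:=(\|z\|+\theta(\|z\|))/N$. Let $S_1,\dots,S_N$ be the corresponding spectral projections of $z$. Their sum $S_+$ does not depend on $N$. Put $A:=(y\Theta(y))^{1/2}$. By (8), every unit vector $\xi$ in the range of some $S_i$ satisfies

$$\|A\xi\|^2\le\eta\big(\|y\xi\|+\|\Theta(y)\xi\|+\eta\big). \tag{10}$$

In particular, $\|A\xi\|^2=O(1/N)$ uniformly.

For each $\gamma>0$, continuity and compactness give a constant $B_\gamma$ such that

$$t^2+\theta(t)^2\le\gamma+B_\gamma\,t\theta(t)\qquad(|t|\le\|y\|).$$

Hence $\|y\xi\|+\|\Theta(y)\xi\|\to0$ uniformly as $N\to\infty$. Substituting this into (10) gives $\max_i\|AS_i\|^2=o(1/N)$. By (9), $AS_+=0$.

The operators $A$ and $y$ have the same kernel, so $RS_+=yS_+=0$. By symmetry, $R$ also vanishes on the spectral subspace for $(-\infty,0]$. Thus $R=0$, that is, $x=z_+$ and $y=(-z)_+$.

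Part (b): Let $\xi$ be a unit eigenvector of $z$. Inequality (8) with $t_0=t_1$, or its symmetric version, gives $m\|R\xi\|\le\|\Phi_\theta(x,y)\xi\|$. Square and sum over an orthonormal eigenbasis.

Part (c): By Part (a) we may assume $\varepsilon>0$. Divide $[0,\|z\|]$ into $N\le1+2L\|z\|/\varepsilon$ disjoint intervals, on each of which $Lt+\theta(t)$ increases by at most $\varepsilon$. In Lemma 12 we then have $L\alpha+\beta\le2\varepsilon$, and so $\alpha\beta\le\varepsilon^2/L\le\varepsilon^2/m$. By (8),

$$m\|R\xi\|^2\le2\varepsilon\|R\xi\|+\varepsilon^2/m .$$

Hence $\|R\xi\|\le(1+\sqrt2)\varepsilon/m$. Treat the negative spectrum in the same way. Then (9) gives

$$\|R\|^2\le2N(1+\sqrt2)^2\frac{\varepsilon^2}{m^2}\le\frac{25}{m^2}\,\varepsilon\big(\varepsilon+L\|z\|\big).\qquad\square$$

Our last result shows that Part (c) cannot be improved to a rank-free Lipschitz error bound. It also shows that Part (b) has no analogue for $p>3$ with a constant depending only on $m$ and $p$.

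**Proposition 14** *(a) For the generator of Lemma 8 and even $k$,*

$$E_\infty(\theta_*,\mathbb S^{2^k})\ge\frac k8\Big(\frac1{2m}-\frac1{L+m}\Big).$$

*(b) For each $r\ge4$ there is a strictly increasing Lipschitz generator $\theta$ with $|\theta(t)|\ge|t|$ such that $E_p(\theta,\mathbb S^r)\ge\frac15r^{1/3-1/p}$ for all $p$.*

**Proof.** Part (a): Take $n=2$ and $q=1/2$. Let $\sigma_j=m$ for even $j$, including $j=0$, and $\sigma_j=L$ for odd $j$. Put

$$a_j:=\frac{(-1)^j}{\sigma_j+m},\qquad w:=\frac1mI+\sum_{j=1}^ka_jD_j .$$

On the range of $Q_j$, we have $w=1/m+\sum_{i<j}a_i-a_j$. This is nonnegative, since the sum and $-a_j$ are each at least $-1/(2m)$. On the range of $P_k$,

$$w=\frac1m+\frac k2\Big(\frac1{2m}-\frac1{L+m}\Big).$$

So $H(w)=mw$, and (4) gives $M^\sigma\odot w+H(w)=2I+\sum_j(-1)^jD_j$. This matrix has spectral norm at most $4$. Apply Lemma 8(a).

Part (b): Put $n:=\lfloor r/2\rfloor$, $\rho:=((n+1)/2)^{1/3}$ and $a:=1/\rho<1$. Define

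$$u:=\big(\sqrt{1-a^2},\,a\big)^T,\qquad v:=\big(-a,\,\sqrt{1-a^2}\big)^T,\qquad e_1:=(1,0)^T,$$

$$w:=uu^T\otimes\tfrac{a^2}2(I+\mathbf 1\mathbf 1^T)-vv^T\otimes I\in\mathbb S^{2n}.$$

The eigenvalues of $w$ are $-1$, $a^2/2$ and $\rho$. Its first $n$ diagonal entries equal $-a^4$. Let $M$ have $\rho^5$ in its first $n$ diagonal positions and zeros elsewhere. Then $M\odot w=-\rho\,e_1e_1^T\otimes I$.

For $0<\gamma<1$, choose a smooth strictly increasing $g$ on $[0,2n+1]$ with $g(0)=0$ and $g(2n+1)\le\gamma$. Require also that $g'=\rho^5$ at $1,\dots,n$ and $g'\le\gamma$ at $n+1,\dots,2n$. Then $g^{[1]}(1,\dots,2n)$ is entrywise within $\gamma$ of $M$.

Put $b:=\rho+1$ and let $\lambda>0$. Set $\theta(t):=t$ for $t\le0$, and prescribe

$$\theta(a^2/2):=\rho,\qquad\theta(\rho):=\rho+\gamma,$$

$$\theta(b+\lambda t):=b+\lambda(2n+1)+\lambda g(t)\qquad(0\le t\le2n+1).$$

Interpolate linearly on the remaining bounded intervals, and continue with slope $1$ to the right. Then $\theta$ is strictly increasing and Lipschitz, and $|\theta(t)|\ge|t|$.

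Take $y:=w$ and $x:=w+bI+\lambda\operatorname{Diag}(1,\dots,2n)$, so that $R(x,y)=w$. As $\lambda\to\infty$ and then $\gamma\downarrow0$,

$$-\Phi_\theta(x,y)\to\big(\rho(uu^T-e_1e_1^T)-vv^T\big)\otimes I .$$

The limit has spectral norm at most $\rho a+1=2$. For suitable $\gamma$ and $\lambda$ we therefore have $\|\Phi_\theta(x,y)\|_p\le3r^{1/p}$ for all $p$. On the other hand, $\|w\|_p\ge\rho\ge(r/4)^{1/3}$. Since $3\cdot4^{1/3}<5$, the claim follows after padding with zeros if $r$ is odd. □

## References

[1] Astala, K., D. Faraco, L. Székelyhidi Jr. 2008. Convex integration and the $L^p$ theory of elliptic equations. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)* 7 1-50.

[2] Bhatia, R. 1997. *Matrix Analysis*. Springer, New York.

[3] Bi, S., S. Pan, J.-S. Chen. 2012. The same growth of FB and NR symmetric cone complementarity functions. *Optim. Lett.* 6 153-162.

[4] Burkholder, D.L. 1984. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12 647-702.

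[5] Caspers, M., S. Montgomery-Smith, D. Potapov, F. Sukochev. 2014. The best constants for operator Lipschitz functions on Schatten classes. *J. Funct. Anal.* 267 3557-3579.

[6] Colombo, M., R. Tione. 2022. Non-classical solutions of the $p$-Laplace equation. arXiv preprint.

[7] Davies, E.B. 1988. Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.* 37 148-157.

[8] Faraco, D. 2003. Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 20 889-909.

[9] Faraut, J., A. Korányi. 1994. *Analysis on Symmetric Cones*. Oxford University Press, New York.

[10] Gowda, M.S. 2019. A Hölder type inequality and an interpolation theorem in Euclidean Jordan algebras. *J. Math. Anal. Appl.* 474 248-263.

[11] Hanche-Olsen, H., E. Størmer. 1984. *Jordan Operator Algebras*. Pitman, Boston.

[12] Johansson, C.J.P. 2024. Wild solutions to scalar Euler–Lagrange equations. *Trans. Amer. Math. Soc.* 377.

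[13] Kong, L., L. Tunçel, N. Xiu. 2007. Monotonicity of Löwner operators and its applications to symmetric cone complementarity problems. Research Report CORR 2007-07, University of Waterloo. Version of April 16, 2007.

[14] Mangasarian, O.L. 1976. Equivalence of the complementarity problem to a system of nonlinear equations. *SIAM J. Appl. Math.* 31 89-92.

[15] Meyers, N.G. 1963. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa (3)* 17 189-206.

[16] Potapov, D., F. Sukochev. 2011. Operator-Lipschitz functions in Schatten–von Neumann classes. *Acta Math.* 207 375-389.

[17] Sun, D., J. Sun. 2008. Löwner's operator and spectral functions in Euclidean Jordan algebras. *Math. Oper. Res.* 33 421-445.

[18] Tseng, P. 1996. Growth behavior of a class of merit functions for the nonlinear complementarity problem. *J. Optim. Theory Appl.* 89 17-37.

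[19] Tseng, P. 1998. Merit functions for semi-definite complementarity problems. *Math. Program.* 83 159-185.
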